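\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Robust Local Convergence of Newton and Multiplier Methods from Quadratic Growth of the Augmented Lagrangian, without Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that quadratic growth of the augmented Lagrangian at one multiplier can replace regularity of the optimality conditions in the local analysis of optimization algorithms. The constraints may involve any closed convex set. No constraint qualification, strict complementarity, or error bound is assumed, but subproblems are minimized, up to a disturbance, over a small neighbourhood of the solution. For data with Lipschitz gradients, we prove that the augmented Lagrangian method converges locally with any sufficiently large fixed penalty, and that no higher order of growth suffices. For data with Lipschitz Hessians, we give a Newton method whose primal iterates are input-to-state stable with square-root gain and, in the absence of disturbances, converge locally at the superlinear rate $k^{-k/8}$. The results cover nonlinear semidefinite programs under the second-order sufficient condition alone.
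\end{abstract}

\section{Introduction}
Nonlinear programs of the form
\begin{align}\label{eq:nlp}
 \min_{x\in C}h(x)\quad\text{subject to } g(x)=0
\end{align}
with a closed convex set $C$ include conic, semidefinite, and optimal control problems. With the Lagrangian $L(x,y)=h(x)+\langle y,g(x)\rangle$, their Karush--Kuhn--Tucker (KKT) system is the generalized equation
\begin{align}\label{eq:kkt}
 \nabla_xL(x,y)+N_C(x)\ni0,\qquad g(x)=0.
\end{align}
The local theory of Newton and multiplier methods rests on regularity of \eqref{eq:kkt}, that is, on a bound for the distance to the solutions in terms of the residual.

Regularity is also the standard hypothesis for algorithms that run in feedback with a dynamic system \cite{LNK}. Cunis and Kolmanovsky \cite{CK24} studied input-to-state stability (ISS) of Newton methods and of the augmented Lagrangian method under strong regularity, and they proposed relaxing this hypothesis as further work. For polyhedral $C$ and smooth data, the second-order sufficient condition implies an error bound, and it suffices for local convergence of both kinds of methods \cite{FS10,FS12}. For other sets the error bound can fail, already for the semidefinite cone. To our knowledge, all results for such sets therefore add a constraint qualification, an error bound, or local convexity of the augmented Lagrangian (Section~\ref{sec:related}).

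We show that none of these additions is needed for convergence if subproblems are minimized over a neighbourhood of the solution. Our only structural hypothesis is quadratic growth of the augmented Lagrangian at one multiplier. There are three contributions.

First, we prove that this growth is equivalent to a dissipation inequality for the augmented Lagrangian method. The method thus converges locally with a large fixed penalty, even if the data are not twice differentiable. It is also locally ISS if the multipliers form a bounded set in a finite-dimensional space and the growth is uniform over them.

Second, for data with Lipschitz Hessians, we replace the minimization by one Newton step. Small-gain arguments then give ISS of the primal iterates and, for rapidly vanishing disturbances, local R-superlinear convergence at an explicit rate. The set of multipliers may be unbounded and the disturbed problem infeasible.

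Third, we apply the results to conic programs and show by an example that quadratic growth cannot be weakened to growth of any higher order in the first result.

\section{Preliminaries}
Throughout, $X$ is a real Banach space, $Y$ is a real Hilbert space, $C\subset X$ is closed and convex with normal cone mapping $N_C$, and $h:X\to\mathbb R$, $g:X\to Y$. We fix $\bar x\in C$ with $g(\bar x)=0$ and denote by $\Lambda$ the closed convex set of all $y$ such that $(\bar x,y)$ solves \eqref{eq:kkt}.

\subsection{Continuity \& Growth}
The augmented Lagrangian with penalty $\varrho>0$ is
\begin{align*}
 L_\varrho(x,y)=L(x,y)+\tfrac\varrho2\|g(x)\|^2 .
\end{align*}

\begin{assumption}\label{ass:growth}
There exist $\bar y\in Y$, constants $c,K,\varrho_*>0$, and a neighbourhood $U_0$ of $\bar x$ such that, for $x=\bar x+d\in U_0$:
\begin{enumerate}
\item[(a)] $|h(x)-h(\bar x)-\nabla h(\bar x)d|+\|g(x)-\nabla g(\bar x)d\|\le K\|d\|^2$;
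\item[(b)] $\psi(x):=L_{\varrho_*}(x,\bar y)-h(\bar x)\ge c\|d\|^2$ if $x\in C$.
\end{enumerate}
\end{assumption}

Part~(a) holds if the gradients are Lipschitz continuous. Part~(b) implies $\bar y\in\Lambda$. For smooth data in finite dimensions it is the second-order sufficient condition (Proposition~\ref{prop:sosc}).

We fix a convex neighbourhood $U\subset U_0$ of $\bar x$ of diameter at most one and put $D=C\cap U$. Unless noted otherwise, the constants in $O(\cdot)$ depend only on $c$, $K$, $\varrho_*$, $\|\bar y\|$, and the gradients at $\bar x$. By~(a), there is a constant $K_1$ such that
\begin{align}
 |\psi(\bar x+d)-\nabla_xL(\bar x,\bar y)d|&\le K_1\|d\|^2,\label{eq:psi}\\
 \|g(\bar x+\tau d)-\tau g(\bar x+d)\|&\le2\tau K\|d\|^2\label{eq:gseg}
\end{align}
for $\bar x+d\in U$ and $\tau\in[0,1]$. Moreover, for $\varrho\ge1$ and $y$ in a bounded set,
\begin{align}\label{eq:test}
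 \varrho\big(L_\varrho(\bar x+d/\varrho,y)-h(\bar x)\big)\le\nabla_xL(\bar x,y)d+O(\|d\|^2).
\end{align}

\begin{remark}\label{rem:spurious}
Assumption~\ref{ass:growth} implies no error bound for \eqref{eq:kkt}. Let $\mathcal S=\{0\}\cup\{\pm s_i\}_{i\ge1}$ with $s_i=2^{-i^2}$, let $C\subset\mathbb R^2$ be the convex hull of the points $(s,s^2)$ with $s\in\mathcal S$, and take $g=0$ and $h=x_2-\frac34x_1^2$. Then $h\ge x_2/4$ on $C$, so the growth is quadratic at $0$. Yet every vertex $(s_i,s_i^2)$ is stationary, since $(s-s_i)(s-s_i/2)\ge0$ on $\mathcal S$. For general $C$, it is therefore not enough to solve subproblems to stationarity.
\end{remark}

\subsection{Input-to-state Stability}
Disturbances are described by their magnitudes $v_k\ge0$, and $\|\mathbf v\|_\infty=\sup_kv_k$.

\begin{definition}
An iteration is \emph{locally ISS} around a set $\mathcal A$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all its sequences $\{z_k\}$ with small $\dist(z_0,\mathcal A)$ and $\|\mathbf v\|_\infty$ satisfy
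\begin{align*}
 \dist(z_k,\mathcal A)\le\beta(\dist(z_0,\mathcal A),k)+\gamma(\|\mathbf v\|_\infty).
\end{align*}
\end{definition}

We use the standard comparison result \cite[Lemma~3.5]{JW}: if $V_k\ge0$ satisfies
\begin{align}\label{eq:lyap}
 V_{k+1}\le V_k-\alpha(V_k)+Mv_k
\end{align}
with $\alpha\in\mathcal K$ whenever $V_k$ and $v_k$ are small, then $\{V_k\}$ is locally ISS around $0$.

\section{Main Results}
We first derive a dissipation inequality for the augmented Lagrangian method. We then treat the error of a Newton step as a disturbance in that inequality. Related work is discussed at the end of the section.

\subsection{Augmented Lagrangian Method}
The perturbed method chooses $x_{k+1}\in D$ and $y_{k+1}$ with
\begin{subequations}\label{eq:alm}
\begin{align}
 L_{\varrho_k}(x_{k+1},y_k)&\le\inf_{x\in D}L_{\varrho_k}(x,y_k)+v_k,\label{eq:alm-x}\\
 y_{k+1}&=y_k+\varrho_k\big(g(x_{k+1})+w_k\big),\label{eq:alm-y}
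\end{align}
\end{subequations}
where $\|w_k\|\le v_k$. For a fixed penalty, this includes uniformly small perturbations of $h$ and $g$ as in \cite{CK24}. We write
\begin{align*}
 \eta_k&=y_k-\bar y,& p_k&=\varrho_kg(x_{k+1}),\\
 e_k&=\|x_k-\bar x\|,& a_k&=\varrho_ke_{k+1}^2 .
\end{align*}

Comparing $x_{k+1}$ with $\bar x$ shows only that $\|\eta_k\|$ grows slowly. The decrease comes from a second comparison, with a point between $\bar x$ and $x_{k+1}$. Put $t=c/(4c+8K_1)\le\frac14$.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass:growth}, there is $\varepsilon_1\in(0,1]$ with the following property. Let $\varrho\ge\max\{1,4\varrho_*/t\}$, $x\in D$, $\|y-\bar y\|\le\varepsilon_1$, and $E\in[0,\varepsilon_1^2]$. Suppose that
\begin{align}\label{eq:segment}
 \varrho L_\varrho(x,y)\le\varrho L_\varrho(x',y)+E\quad\text{for all }x'\in[\bar x,x].
\end{align}
Then $\eta=y-\bar y$, $p=\varrho g(x)$, and $a=\varrho\|x-\bar x\|^2$ satisfy
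\begin{align}
 ca+\tfrac14\|p\|^2&\le\|\eta\|\|p\|+E,\label{eq:key1}\\
 \|\eta+p\|^2&\le\|\eta\|^2-\tfrac t2\|p\|^2-\varrho\psi(x)+3E.\label{eq:key2}
\end{align}
\end{lemma}
\begin{proof}
With $\theta=1-\varrho_*/\varrho\ge1-t/4$, we have
\begin{align}\label{eq:Phi}
 \varrho\big(L_\varrho(x,y)-h(\bar x)\big)=\varrho\psi(x)+\langle\eta,p\rangle+\tfrac\theta2\|p\|^2 .
\end{align}
Taking $x'=\bar x$ in \eqref{eq:segment} gives \eqref{eq:key1}. In particular, $\|p\|=O(\varepsilon_1)$ and $a=O(\varepsilon_1^2)$.

Now take $x'=\bar x+t(x-\bar x)$. Two applications of \eqref{eq:psi} and the growth condition give
\begin{align*}
 \psi(x')\le t\psi(x)+2tK_1\|x-\bar x\|^2\le\tfrac14\psi(x).
\end{align*}
By \eqref{eq:gseg}, $\varrho g(x')=tp+\Delta$ with $\|\Delta\|\le Ka$. Hence the expression \eqref{eq:Phi} at $x'$ is at most
\begin{align*}
 \tfrac14\varrho\psi(x)+t\langle\eta,p\rangle+\tfrac{\theta t^2}2\|p\|^2+Ka(\|\eta\|+\|p\|+Ka).
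\end{align*}
For small $\varepsilon_1$, the last term is at most $ca/4\le\varrho\psi(x)/4$. Thus \eqref{eq:segment} yields
\begin{align*}
 \tfrac12\varrho\psi(x)+(1-t)\langle\eta,p\rangle+\tfrac\theta2(1-t^2)\|p\|^2\le E.
\end{align*}
Multiply by $2/(1-t)\in[2,3]$ and use $\theta(1+t)\ge1+t/2$ to obtain \eqref{eq:key2}.
\end{proof}

\begin{theorem}\label{thm:alm}
Under Assumption~\ref{ass:growth}, there are $\bar\varrho,M\ge1$ and $\varepsilon,\mu>0$ such that every step of \eqref{eq:alm} with $\varrho_k\ge\bar\varrho$, $\|\eta_k\|\le\varepsilon$, and $\varrho_kv_k\le\varepsilon^2$ satisfies
\begin{align}\label{eq:diss}
 \|\eta_{k+1}\|^2\le\|\eta_k\|^2-\mu\big(a_k+\|p_k\|^2\big)+M\varrho_kv_k .
\end{align}
If all $\varrho_k\ge\bar\varrho$ and $\|\eta_0\|^2+M\sum_k\varrho_kv_k\le\varepsilon^2$, then
\begin{align*}
 \sum_k\varrho_k\|x_{k+1}-\bar x\|^2\le\varepsilon^2/\mu
\end{align*}
and $y_k$ converges weakly to a point of $\Lambda$.

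Conversely, let Assumption~\ref{ass:growth}(a) hold. If \eqref{eq:diss} holds for some penalty and all steps with $y_k=\bar y$ and small $v_k$, then Assumption~\ref{ass:growth}(b) holds.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:key} with $E=\varrho_kv_k$. Since $\eta_k+p_k$ and $\varrho_kv_k$ are bounded, we have $\|\eta_{k+1}\|^2\le\|\eta_k+p_k\|^2+O(\varrho_kv_k)$. This proves \eqref{eq:diss}, even with $\varrho_k\psi(x_{k+1})/c$ in place of $a_k$.

By induction, $\|\eta_k\|\le\varepsilon$ for all $k$. Summation gives the stated bound and shows that $\|p_k\|^2$ and $\varrho_k\psi(x_{k+1})$ are summable. By \eqref{eq:alm-x} and \eqref{eq:Phi},
\begin{align}\label{eq:lower}
 \varrho_k\big(L_{\varrho_k}(x,y_k)-h(\bar x)\big)\ge-\|p_k\|-\varrho_kv_k
\end{align}
for all $x\in D$. The right-hand side tends to zero, so Lemma~\ref{lem:opial} in the appendix gives the convergence of $y_k$.

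For the converse, \eqref{eq:diss} says that every $v$-minimizer $x$ of $L_\varrho(\cdot,\bar y)$ on $D$ satisfies $\|x-\bar x\|^2\le Mv/\mu$ if $v$ is small. By continuity at $\bar x$, the infimum equals $h(\bar x)$. Every $x\in D$ near $\bar x$ is then a $v$-minimizer with $v=L_\varrho(x,\bar y)-h(\bar x)$, which is the growth condition.
\end{proof}

Persistent disturbances can move $y_k$ along $\Lambda$. For them we need growth at all multipliers, which is automatic if $\Lambda=\{\bar y\}$.

\begin{theorem}\label{thm:iss}
Let $\dim Y<\infty$ and let $\Lambda$ be nonempty and bounded. Suppose that Assumption~\ref{ass:growth} holds for every $\bar y\in\Lambda$ with the same $c,K,\varrho_*,U_0$. Then \eqref{eq:alm} is locally ISS around $\{\bar x\}\times\Lambda$ for every sufficiently large fixed penalty $\varrho$.
\end{theorem}
\begin{proof}
The constants of Theorem~\ref{thm:alm} are uniform on $\Lambda$, so at each step we may take $\bar y$ to be the projection of $y_k$ onto $\Lambda$. Put $V_k=\dist(y_k,\Lambda)^2$. The function
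\begin{align*}
 \Gamma(y)=\sup_{x\in D}\nabla_xL(\bar x,y)(\bar x-x)
\end{align*}
is continuous, nonnegative, and zero exactly on $\Lambda$. By compactness, it is bounded below near $\Lambda$ by a $\mathcal K$-function of the distance to $\Lambda$.

Combine \eqref{eq:lower} with \eqref{eq:test} for $d=\tau(x-\bar x)$, $x\in D$, $\tau\in(0,1]$. This gives $\tau\Gamma(y_k)\le\|p_k\|+\varrho v_k+O(\tau^2)$. Optimizing over $\tau$ gives $\Gamma(y_k)^4=O(\|p_k\|^2+\varrho v_k)$ for small $V_k$ and $v_k$. Hence \eqref{eq:diss} implies \eqref{eq:lyap}. It also implies $e_{k+1}^2=O(V_k+v_k)$, which completes the proof.
\end{proof}

\subsection{Multistep Newton Method}
We now replace $L(\cdot,y_k)$ and $g$ by models $l_k$ and $g_k$.

\begin{assumption}\label{ass:model}
For all $k$ and $x\in U$,
\begin{enumerate}
\item[(a)] $|l_k(x)-L(x,y_k)|\le K\|x-x_k\|^3+v_k$;
\item[(b)] $\|g_k(x)-g(x)\|\le K\|x-x_k\|^2+v_k$.
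\end{enumerate}
\end{assumption}

If $h$ and $g$ have Lipschitz continuous Hessians, then the quadratic Taylor polynomial of $L(\cdot,y_k)$ and the linearization of $g$ at $x_k$ satisfy Assumption~\ref{ass:model}, after enlarging $K$. The term $v_k$ covers errors in values and derivatives.

Let $B$ be the closed ball of radius $r$ around $y_0$, with projection $\Pi_B$, and define
\begin{align*}
 m_k(x)=l_k(x)+\max_{y\in B}\Big\{\langle y-y_k,g_k(x)\rangle-\frac{\|y-y_k\|^2}{2\varrho_k}\Big\}.
\end{align*}
Note that $m_k(x)\le l_k(x)+\frac{\varrho_k}2\|g_k(x)\|^2$, with equality if $y_k+\varrho_kg_k(x)\in B$. The method chooses $x_{k+1}\in D$, $y_{k+1}$, and $\varrho_{k+1}$ with
\begin{subequations}\label{e:newton}
\begin{align}
 m_k(x_{k+1})&\le\inf_{x\in D}m_k(x)+v_k,\label{eq:n-x}\\
 y_{k+1}&=\Pi_B\big(y_k+\varrho_k(g(x_{k+1})+w_k)\big),\label{eq:n-y}\\
 \varrho_{k+1}&=\varrho_k\max\{2,\omega_k^{-1/2}\},\label{eq:n-rho}
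\end{align}
\end{subequations}
where $\|w_k\|\le v_k$ and
\begin{align*}
 \omega_k=\|y_{k+1}-y_k\|+\varrho_k\|x_{k+1}-x_k\|^2+\varrho_k^{-1}.
\end{align*}
For Taylor models, and if $U$ and $B$ are inactive, the optimality conditions of \eqref{eq:n-x} are a Josephy--Newton step for \eqref{eq:kkt} with the operator
\begin{align*}
 \begin{pmatrix}\nabla^2_{xx}L(x_k,y_k)&\nabla g(x_k)^*\\ \nabla g(x_k)&-\varrho_k^{-1}\mathbb I\end{pmatrix}
\end{align*}
of stabilized sequential quadratic programming (SQP) \cite{Wright}. As in the multistep method of \cite{CK24}, the multiplier is then updated separately. Each iteration solves one subproblem, which may be nonconvex.

\begin{theorem}\label{thm:newton}
Let Assumptions~\ref{ass:growth} and \ref{ass:model} hold and $0<r\le\min\{\frac12,\frac c{56K}\}$. Let $U$ be so small that $\|x-\bar x\|\le r$ and $\varrho_*\|g(x)\|\le r$ on $U$. Then there are $M,\bar\varrho,\varepsilon>0$ such that the following holds for every sequence generated by \eqref{e:newton} from $x_0\in U$, $\|y_0-\bar y\|\le r/4$, and $\varrho_0>0$.
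\begin{enumerate}
\item[(a)] For all bounded disturbances and all $k$,
\begin{align*}
 e_k+\varrho_k^{-1/2}\le M2^{-k/2}\big(e_0+\varrho_0^{-1/2}\big)+M\|\mathbf v\|_\infty^{1/2}.
\end{align*}
That is, $(x_k,\varrho_k^{-1/2})$ is ISS around $(\bar x,0)$, while $y_k$ remains in $B$.
\item[(b)] If $\varrho_0\ge\bar\varrho$, $\|\eta_0\|^2+\varrho_0e_0^2\le\varepsilon^2$, and $v_k\le(\varepsilon/\varrho_k)^2$ for all $k$, then
\begin{align*}
 \|x_k-\bar x\|\le\varrho_0^{-1/2}\,k^{-k/8}\qquad(k\ge1)
\end{align*}
and $y_k$ converges weakly to a point of $\Lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: Proof of (a).} For $x\in U$ and $y\in B$, both $\|x-x_k\|$ and $\|y-y_k\|$ are at most $2r\le1$. Hence
\begin{multline*}
 |l_k(x)+\langle y-y_k,g_k(x)\rangle-L(x,y)|\\ \le4rK\|x-x_k\|^2+2v_k .
\end{multline*}
Use this on both sides of $m_k(x_{k+1})\le m_k(\bar x)+v_k$. Since $L(\bar x,\cdot)=h(\bar x)$, every $y\in B$ satisfies
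\begin{multline*}
 L(x_{k+1},y)-h(\bar x)\le\tfrac1{2\varrho_k}\|y-y_k\|^2\\+8rKe_{k+1}^2+12rKe_k^2+5v_k .
\end{multline*}
Let $n=p_k/\|p_k\|$, or $n=0$ if $p_k=0$. For $\tau\in[0,r/4]$, the point $y=\bar y+\frac12\varrho_*g(x_{k+1})+\tau n$ lies in $B$, and the left-hand side becomes $\psi(x_{k+1})+\tau\|g(x_{k+1})\|$. By the choice of $r$,
\begin{multline}\label{eq:apriori}
 \tfrac{6c}7e_{k+1}^2+\tau\|g(x_{k+1})\|\\ \le\tfrac{3c}{14}e_k^2+\tfrac1{2\varrho_k}\|y-y_k\|^2+5v_k .
\end{multline}
With $\tau=0$ we get $e_{k+1}^2\le\frac14e_k^2+O(\varrho_k^{-1}+v_k)$. Since $\varrho_k\ge2^k\varrho_0$, this proves (a).

\emph{Step 2: Induction hypothesis for (b).} Put $b_k=\varrho_ke_k^2$, $a_{-1}=b_0$, and
\begin{align*}
 W_k=\|\eta_k\|^2+\tfrac c2a_{k-1}.
\end{align*}
We show by induction that
\begin{align}\label{eq:ind}
 W_k\le\varepsilon,\qquad b_k^2\le\lambda a_{k-1}.
\end{align}
Here $\lambda\in(0,1]$ is small, $\bar\varrho\ge\max\{1,4\varrho_*/t\}$ is large, and $\varepsilon$ is chosen last, small also relative to $r$. The constants in $O(\cdot)$ do not depend on these choices. Clearly \eqref{eq:ind} holds for $k=0$. Assume it up to $k$ and put $\zeta=\varepsilon^{1/4}$, so that
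\begin{align*}
 \|\eta_k\|^2+b_k+\varrho_kv_k=O(\zeta^2).
\end{align*}
Multiply \eqref{eq:apriori} by $\varrho_k$ and take $\tau=\zeta$. Since $\|y-y_k\|^2=O(\zeta^2+a_k/\bar\varrho)$, we obtain for large $\bar\varrho$ that
\begin{align}\label{eq:small}
 a_k=O(\zeta^2),\qquad\|p_k\|=O(\zeta).
\end{align}
In particular, the projection in \eqref{eq:n-y} is inactive.

\emph{Step 3: The Newton error as a disturbance.} Let $x'\in[\bar x,x_{k+1}]$. Then $\varrho_k\|x'-x_k\|^2\le2(a_k+b_k)$. By \eqref{eq:gseg} and Assumption~\ref{ass:model}(b),
\begin{align*}
 \varrho_k\|g(x')\|&\le\|p_k\|+2Ka_k,\\
 \varrho_k\|g_k(x')-g(x')\|&\le2K(a_k+b_k)+\varrho_kv_k .
\end{align*}
Both are $O(\zeta)$, so $y_k+\varrho_kg_k(x')\in B$ and $m_k(x')=l_k(x')+\frac{\varrho_k}2\|g_k(x')\|^2$. Together with Assumption~\ref{ass:model}(a), this gives $\varrho_k|m_k(x')-L_{\varrho_k}(x',y_k)|\le E_k/3$ for some $E_k\ge3\varrho_kv_k$ with
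\begin{multline}\label{eq:E}
 E_k=O\big((e_k+e_{k+1}+\|p_k\|+a_k+b_k)(a_k+b_k)\big)\\+O(\varrho_kv_k).
\end{multline}
By \eqref{eq:n-x}, Lemma~\ref{lem:key} applies to $(x_{k+1},y_k)$ with $E=E_k$.

\emph{Step 4: Small gain.} We have $e_k^2+e_{k+1}^2\le(a_{k-1}+a_k)/\bar\varrho$. Young's inequality, \eqref{eq:ind}, and \eqref{eq:small} turn \eqref{eq:E} into
\begin{multline*}
 3E_k\le\tfrac t4\|p_k\|^2+O(\bar\varrho^{-1}+\lambda+\zeta^2)(a_k+a_{k-1})\\+O(\varrho_kv_k).
\end{multline*}
Choose the constants so that the factor of $a_k+a_{k-1}$ is at most $c/4$. Then \eqref{eq:key2} and $ca_k\le\varrho_k\psi(x_{k+1})$ give
\begin{align}\label{eq:W}
 W_{k+1}\le W_k-\tfrac t4\|p_k\|^2-\tfrac{\varrho_k}4\psi(x_{k+1})+O(\varrho_kv_k).
\end{align}
Since $W_0=O(\varepsilon^2)$ and $\sum_j\varrho_jv_j\le2\varepsilon^2$, summation yields $W_{k+1}=O(\varepsilon^2)\le\varepsilon$.

Next, \eqref{eq:key1} and \eqref{eq:E} show that
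\begin{align*}
 ca_k\le O(\zeta)(\|p_k\|+a_k+b_k)+O(\varrho_kv_k).
\end{align*}
The definition of $\omega_k$ gives $\varrho_kv_k\le\varepsilon^2\omega_k$, $\|p_k\|\le2\omega_k$, and $b_k\le2a_k+2\omega_k$. Hence $a_k\le O(\zeta)\omega_k$. By \eqref{eq:n-rho} and \eqref{eq:small},
\begin{align*}
 b_{k+1}^2=\max\{4,\omega_k^{-1}\}\,a_k^2\le O(\zeta)a_k\le\lambda a_k .
\end{align*}
This completes the induction.

\emph{Step 5: Rate.} By \eqref{eq:W}, $\sum_k(\|p_k\|^2+\varrho_k\psi(x_{k+1}))=O(\varepsilon^2)$. Moreover,
\begin{align*}
 \omega_k\le\|p_k\|+2(a_k+b_k)+2\varrho_k^{-1}
\end{align*}
and $a_k^2+b_k^2\le a_k+a_{k-1}$. Thus $\sum_k\omega_k^2=O(\varepsilon^2+\bar\varrho^{-2})\le1$. The inequality of arithmetic and geometric means now gives
\begin{align*}
 \varrho_k\ge\varrho_0\Big(\prod_{j<k}\omega_j^2\Big)^{-1/4}\ge\varrho_0k^{k/4}.
\end{align*}
The rate follows from $e_k^2=b_k/\varrho_k$ and $b_k\le1$.

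\emph{Step 6: Multipliers.} Fix $x\in D$ and let $x_k'=\bar x+(x-\bar x)/\varrho_k$. Then $\varrho_kg(x_k')$ is bounded and $\varrho_k\|x_k'-x_k\|^2\to0$. By Assumption~\ref{ass:model}, \eqref{eq:n-x}, Step~3, and \eqref{eq:Phi},
\begin{align*}
 \varrho_kL_{\varrho_k}(x_k',y_k)&\ge\varrho_km_k(x_k')-o(1)\\
 &\ge\varrho_kh(\bar x)-\|p_k\|-E_k-o(1).
\end{align*}
Since $p_k\to0$ and $E_k\to0$, Lemma~\ref{lem:opial} applies.
\end{proof}

\begin{remark}
The method does not use the size of the disturbances. The exponent $\frac12$ in (a) cannot be improved for this disturbance model, because every $|x|\le\sqrt v$ is a $v$-minimizer of $x^2$. We do not claim that the exponent $\frac18$ in (b) is optimal.
\end{remark}

\subsection{Related Results}\label{sec:related}
For equality and inequality constraints, the classical analysis of the multiplier method assumes linear independence and strict complementarity \cite{Bertsekas}. Fern\'andez and Solodov removed both assumptions \cite{FS12}, and data with Lipschitz gradients were treated in \cite{IKS}. For nonpolyhedral sets, previous works assume one of the following:
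\begin{itemize}
\item nondegeneracy and the strong second-order condition \cite{SSZ}, or strong regularity \cite{CK24};
\item second-order sufficiency and the strict Robinson condition \cite{KS};
\item second-order sufficiency and calmness properties of the KKT system \cite{HMS,WD};
\item strong variational sufficiency, that is, local strong convexity of the augmented Lagrangian \cite{R23}.
\end{itemize}
With their additional hypotheses, these works obtain linear rates for a fixed penalty. Theorems~\ref{thm:alm} and \ref{thm:iss} do not assert such a rate.

Superlinear convergence of stabilized SQP \cite{Wright,Hager} under second-order sufficiency alone was proved for polyhedral constraints in \cite{FS10}; see \cite{WWH} for recent work on primal rates. There the penalty is the inverse of the residual, and the analysis depends on an error bound. Anitescu \cite{Anitescu} obtained superlinear convergence from quadratic growth and a constraint qualification, using subproblems with quadratic constraints. Theorem~\ref{thm:newton} keeps the constraints linearized and needs neither an error bound nor a qualification. The dissipation inequalities for SQP in \cite{CK26} concern equality constraints with a surjective Jacobian.

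Several of our tools are classical. Quadratic growth of the augmented Lagrangian was studied in \cite{R74}, and \eqref{eq:diss} extends the Fej\'er monotonicity known for convex programs \cite{R76}. Bounding the multipliers by $B$ is dual to exact penalization \cite{Fletcher}. The rule \eqref{eq:n-rho} resembles the large-step condition of Monteiro and Svaiter for monotone problems \cite{MS}.

\section{Applications}
We relate Assumption~\ref{ass:growth} to standard conditions, specialize to conic programs, and show that the order of growth is sharp.

\subsection{Second-Order Sufficiency and Regularity}
For $\bar y\in\Lambda$, define the curvature term
\begin{align*}
 \Sigma(d)=\liminf_{\substack{\tau\downarrow0,\ d'\to d\\ \bar x+\tau d'\in C}}\frac{2\nabla_xL(\bar x,\bar y)d'}\tau\in[0,\infty],
\end{align*}
which is the second subderivative of the indicator function of $C$. Recall that \eqref{eq:kkt} is \emph{strongly subregular} at $(\bar x,\bar y)$ if, nearby, $\|x-\bar x\|+\|y-\bar y\|$ is bounded by a multiple of its residual. Strong regularity implies this property. Part~(a) below is essentially known, cf.\ \cite{MMS}.

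\begin{proposition}\label{prop:sosc}
Let $X$ and $Y$ be Euclidean spaces, $h$ and $g$ continuously differentiable, and $\bar y\in\Lambda$.
\begin{enumerate}
\item[(a)] If $h$ and $g$ are of class $C^2$, then Assumption~\ref{ass:growth}(b) holds if and only if
\begin{align}\label{eq:sosc}
 \nabla^2_{xx}L(\bar x,\bar y)(d,d)+\Sigma(d)>0
\end{align}
for all $d\ne0$ with $\nabla g(\bar x)d=0$.
\item[(b)] If $\bar x$ is a local minimizer and \eqref{eq:kkt} is strongly subregular at $(\bar x,\bar y)$, then $\Lambda=\{\bar y\}$ and Assumption~\ref{ass:growth}(b) holds.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Growth implies \eqref{eq:sosc} by Taylor expansion. If growth fails, there are $x_j=\bar x+\tau_jd_j\in C$ with $\tau_j\downarrow0$, unit vectors $d_j\to d$, and $L_j(x_j,\bar y)\le h(\bar x)+\tau_j^2/j$. Thus
\begin{multline*}
 2\tau_j^{-1}\nabla_xL(\bar x,\bar y)d_j+j\tau_j^{-2}\|g(x_j)\|^2\\ \le-\nabla^2_{xx}L(\bar x,\bar y)(d,d)+o(1).
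\end{multline*}
Both terms on the left are nonnegative. Hence $\nabla g(\bar x)d=0$, and $d$ violates \eqref{eq:sosc}.

(b) The point $\bar y$ is isolated in the convex set $\Lambda$, so $\Lambda=\{\bar y\}$. Let $x_j$ minimize
\begin{align*}
 L_j(x,\bar y)-j^{-1}\|x-\bar x\|^2+\|x-\bar x\|^4
\end{align*}
over the intersection of $C$ with a small closed ball around $\bar x$. Cluster points of $x_j$ are feasible, and local optimality gives $x_j\to\bar x$. With $y_j=\bar y+jg(x_j)$, the inclusion in \eqref{eq:kkt} holds at $(x_j,y_j)$ up to $o(\|x_j-\bar x\|)$.

If $\{y_j\}$ were unbounded, normalization would give $y\ne0$ with $\nabla g(\bar x)^*y+N_C(\bar x)\ni0$ and hence $\bar y+y\in\Lambda$. So $\{y_j\}$ is bounded and converges to $\bar y$. Subregularity gives a constant $\kappa$ with
\begin{align*}
 \|x_j-\bar x\|+j\|g(x_j)\|\le o(\|x_j-\bar x\|)+\kappa\|g(x_j)\|.
\end{align*}
Thus $x_j=\bar x$ for large $j$, which proves the growth.
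\end{proof}

In finite dimensions, Theorem~\ref{thm:iss} therefore covers the strongly regular minimizers considered in \cite{CK24}.

\subsection{Conic Programming}
Consider minimizing $h(u)$ subject to $G(u)\in\mathcal C$ in finite dimensions, where $\mathcal C$ is a product of polyhedral, second-order, and semidefinite cones. This is \eqref{eq:nlp} with $x=(u,s)$, $g(x)=G(u)-s$, and $C=\mathbb R^n\times\mathcal C$. Here $\Sigma$ is the usual sigma term on the critical cone and is infinite elsewhere \cite{MMS}, so \eqref{eq:sosc} is the standard second-order sufficient condition at $\bar y$ \cite{BS}. For $C^2$ data, this condition alone gives Theorem~\ref{thm:alm}. If the Hessians are Lipschitz continuous, it also gives Theorem~\ref{thm:newton}.

Such sets $C$ are $C^2$-cone reducible \cite{BS}: near $\bar x$, they are the image of a closed convex cone under a local $C^2$-diffeomorphism $\Xi$ with $\Xi(0)=\bar x$. In this case, approximate stationarity can replace minimization in the dissipation inequality.

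\begin{proposition}\label{prop:stat}
Let Assumption~\ref{ass:growth} hold, let $h$ and $g$ be of class $C^2$, and let $C$ be $C^2$-cone reducible at $\bar x$. For small $U$ and suitable constants, \eqref{eq:diss} remains valid if \eqref{eq:alm-x} is replaced by $x_{k+1}\in D$, $\|p_k\|\le\varepsilon$, and
\begin{align*}
 \dist\big(0,\nabla_xL_{\varrho_k}(x_{k+1},y_k)+N_C(x_{k+1})\big)^2\le v_k .
\end{align*}
\end{proposition}
\begin{proof}
Drop the indices, and let the constants also depend on $\Xi$ and on the Hessians. Write $x=\Xi(\xi)$, $e=\|x-\bar x\|$, and $z=\nabla\Xi(\xi)\xi$. Since $\Xi(\tau\xi)\in C$ for all $\tau$ near $1$, every element of $N_C(x)$ annihilates $z$. With $\theta=1-\varrho_*/\varrho\ge\frac34$, it follows that
\begin{align*}
 \nabla\psi(x)z+\langle\eta+\theta p,\nabla g(x)z\rangle\le\sqrt v\,\|z\|.
\end{align*}
Taylor expansion of $g\circ\Xi$ and $\psi\circ\Xi$ at $0$ gives $\nabla g(x)z=g(x)+O(e^2)$ and
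\begin{align*}
 \nabla\psi(x)z=\tfrac12\psi(\Xi(2\xi))+o(e^2)\ge\tfrac32ce^2 .
\end{align*}
For small $\varepsilon$, Young's inequality yields $\frac c2e^2+\langle\eta+\theta p,g(x)\rangle\le O(v)$. Multiplying by $2\varrho$, we obtain
\begin{align*}
 \|\eta+p\|^2\le\|\eta\|^2-ca-\tfrac12\|p\|^2+O(\varrho v).
\end{align*}
The term $w_k$ is handled as in Theorem~\ref{thm:alm}.
\end{proof}

\subsection{Sharpness of Quadratic Growth}
Theorem~\ref{thm:alm} shows that quadratic growth is necessary for \eqref{eq:diss}. Under any slower power growth, convergence itself can fail, however large the fixed penalty is.

\begin{proposition}\label{prop:sharp}
For every $q\in(2,4)$, there is a problem \eqref{eq:nlp} with compact $C\subset\mathbb R^3$, quadratic $h$, linear $g$, $\bar x=0$, and $\Lambda=\{0\}$ such that:
\begin{enumerate}
\item[(a)] $L_4(x,0)\ge h(0)+c\|x\|^q$ on $C$ for some $c>0$;
\item[(b)] for every fixed $\varrho>4$, the undisturbed method \eqref{eq:alm} has orbits of period two arbitrarily close to $(0,0)$.
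\end{enumerate}
\end{proposition}
\begin{proof}
Take $\mathcal S$ from Remark~\ref{rem:spurious} and $A(s)=\operatorname{sign}(s)|s|^{q/2}$. Let $C$ be the convex hull of the points $(s,A(s),s^2)$ with $s\in\mathcal S$, and put $h=x_3-x_1^2-x_2^2$ and $g=x_2$. A multiplier must satisfy $s^2+yA(s)\ge0$ on $\mathcal S$, so $\Lambda=\{0\}$.

Every $x\in C$ is the mean of $(S,A(S),S^2)$ for a random variable $S$ with values in $\mathcal S$. Its variance is $V=x_3-x_1^2$. Let $s^*\in\mathcal S$ be nearest to $x_1$. Then $(x_1-s^*)^2\le V$ and $\mathbb E(S-s^*)^2\le2V$. Distinct $s,s'\in\mathcal S$ satisfy $|s-s'|\ge\frac12\max\{|s|,|s'|\}$, and hence $|A(s)-A(s')|\le8|s-s'|^{q/2}$. Therefore
\begin{align}
 |x_2-A(s^*)|&\le8(2V)^{q/4},\label{eq:ex1}\\
 |x_2-A(s^*)|&\le16V(|s^*|/2)^{q/2-2}\quad\text{if }s^*\ne0,\label{eq:ex2}
\end{align}
where \eqref{eq:ex1} uses Jensen's inequality. By \eqref{eq:ex1}, $|s^*|^q=O(V+x_2^2)$. Since $\|x\|=O(|s^*|+\sqrt V+|x_2|)$ and $L_4(x,0)=V+x_2^2$, this proves (a).

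For (b), put $\alpha=A(s_i)$, $y=-\varrho\alpha/2$, and $\kappa=\varrho/2-1>1$. Then
\begin{align*}
 L_\varrho(x,y)+\alpha^2=V+(x_2-\alpha)(\kappa x_2-\alpha).
\end{align*}
This vanishes at the vertex $(s_i,\alpha,s_i^2)$. We claim that it is positive elsewhere on $C$ if $i$ is large. It suffices to consider $x_2\in[\alpha/\kappa,\alpha]$, where the product is at least $-\varrho\alpha(\alpha-x_2)$.

If $s^*=s_i$, then \eqref{eq:ex2} gives $\varrho\alpha(\alpha-x_2)\le32\varrho s_i^{q-2}V\le V/2$, and $V=0$ only at the vertex. If $s^*\ne s_i$, then $|x_2-A(s^*)|\ge\alpha/(2\kappa)$, because $s_{i+1}/s_i\to0$. As $4/q<2$, \eqref{eq:ex1} gives $V\ge\frac12(\alpha/(16\kappa))^{4/q}>\varrho\alpha^2$.

The vertex is thus the unique minimizer, and the next multiplier is $y+\varrho\alpha=-y$. By symmetry, the following one is $y$.
\end{proof}

\section{Conclusions}
For any closed convex constraint set, quadratic growth of the augmented Lagrangian is equivalent to a dissipation inequality for the multiplier method. This inequality can take the place of regularity. It yields local convergence with a fixed penalty and, for smoother data, local superlinear convergence of a Newton method whose primal iterates are ISS. The price for general sets is that subproblems are minimized over a neighbourhood of the solution. We removed this requirement from the dissipation inequality of the multiplier method on cone reducible sets. Doing so for the Newton method, and finding its optimal rate, remain open here.

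\section*{Appendix}
We prove the convergence of the multipliers by a variant of Opial's argument \cite{Opial} that needs growth at one multiplier only.

\begin{lemma}\label{lem:opial}
Under Assumption~\ref{ass:growth}, let $\varrho_k\ge1$, $x_{k+1}\in D$, $p_k=\varrho_kg(x_{k+1})$, and let $\{y_k\}$ be bounded. Suppose that $\|y_{k+1}-y_k-p_k\|$ and $\varrho_k\psi(x_{k+1})$ are summable, and that
\begin{align*}
 \liminf_{k\to\infty}\varrho_k\big(L_{\varrho_k}(\bar x+d/\varrho_k,y_k)-h(\bar x)\big)\ge0
\end{align*}
whenever $\bar x+d\in D$. Then $y_k$ converges weakly to a point of $\Lambda$.
\end{lemma}
\begin{proof}
Let $y'$ be a weak cluster point. By \eqref{eq:test}, $\nabla_xL(\bar x,y')d\ge-O(\|d\|^2)$ whenever $\bar x+d\in D$. Replacing $d$ by $\tau d$ and letting $\tau\downarrow0$ shows that $y'\in\Lambda$.

Assumption~\ref{ass:growth} then gives a constant $M'$ such that $L_{\varrho_*}(x,y')-h(\bar x)\ge-M'\psi(x)$ on $D$. Subtracting $\psi(x)$ and setting $x=x_{k+1}$, we find
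\begin{align*}
 \langle y'-\bar y,p_k\rangle\ge-(M'+1)\varrho_k\psi(x_{k+1}).
\end{align*}
The bounded sequence $\langle y'-\bar y,y_k\rangle$ thus has summable negative increments, so it converges.

If $y''$ is another weak cluster point, it follows that $\langle y'-\bar y,y'-y''\rangle=0$, and likewise $\langle y''-\bar y,y'-y''\rangle=0$. Subtraction gives $y'=y''$.
\end{proof}

\end{document}
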